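\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{\Large\bf Cooperative Robust Output Regulation with Order-Optimal Transients for Linear Time-Delay Agents Sharing a Dominant Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

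\begin{abstract}
We treat cooperative robust output regulation of linear agents that measure only relative outputs, over a known fixed digraph with known, constant, nonuniform input and communication delays. Under the usual stabilizability, detectability and rank conditions, we construct a linear time-invariant solution on every digraph rooted at the leader. The agents may be heterogeneous and exponentially unstable, and every message is delayed. For controllers started at rest, we bound the error at all times by an explicit function of the open-loop growth of the agents and the vertex expansion of the digraph. If the agents share a dominant mode, as nominally identical agents do, we prove a matching lower bound for all deterministic causal laws with the same information, including nonlinear and time-varying ones. A single law then minimizes the worst-case peak error in every $\ell^r$ norm, up to a factor independent of the number of agents, the digraph and the communication delays.
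\end{abstract}

\section{INTRODUCTION}

The followers studied here are
\begin{equation}\label{sys}
\dot x_i(t)=\bar A_ix_i(t)+\bar B_iu_i(t-h_i)+E_iv(t),\qquad y_i(t)=\bar C_ix_i(t),\qquad t\ge0,
\end{equation}
for $i=1,\dots,N$, with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^p$ and input delays $h_i\ge0$. The leader and the regulated outputs are
\begin{equation}\label{exo}
\dot v=Sv,\qquad y_0=-Fv,\qquad e_i=y_i-y_0 .
\end{equation}
Information travels on a digraph $\bar{\mathcal G}$ with nodes $0,\dots,N$, where $0$ is the leader. We write $j\in\cN_i$ if there is an edge from $j$ to the follower $i$. This edge has a delay $\tau_{ij}>0$.

A control law is called \emph{admissible} if the input $u_i(t)$ and the message $\omega_i(t)$ of each follower are deterministic functions of $t$ and of the data
\begin{equation}\label{info}
\big\{\,y_i(s)-y_j(s),\ \omega_j(s)\ :\ j\in\cN_i,\ 0\le s\le t-\tau_{ij}\,\big\},
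\end{equation}
with $u_i$ locally integrable and $\omega_0=0$. These functions may be nonlinear and may be designed for the given digraph, and the size of the messages is not limited. This describes a law started \emph{at rest}, so $u_i(t)=0$ for $t<0$. For linear laws we also consider arbitrary initial conditions.

Su, Hong and Huang \cite{SHH} solved the delay-free problem for nominally identical followers with a distributed internal model. Lu and Huang \cite{LH} added one common input delay and one common communication delay, and \cite{YH} gives a discrete-time version. The output feedback theorem of \cite{LH}, Theorem 4.2 there, states that their law can be made to work exactly when the digraph has a spanning tree rooted at the leader. It needs identical nominal models with no eigenvalue in the open right half-plane, and its observers exchange states without delay. Its low-gain design comes with no estimate of the transient.

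Later work has widened the class of delays and agents. Irregular communication is treated in \cite{AT}, and consensus with heterogeneous delays in \cite{JCC}. In discrete time, and with absolute local measurements, \cite{FDZ} compensates nonuniform communication delays on acyclic digraphs, and \cite{GS} gives sufficient conditions for delay-free robust regulation of heterogeneous agents. Limitations have been studied separately. The papers \cite{QQC,QLC} relate delay, unstable poles and connectivity for a fixed protocol structure on undirected graphs. Losses of performance or stability under linear relative feedback in large networks are shown in \cite{BJMP,TBS}. Closest to our lower bound is the impossibility result of Farnam and Sarlette \cite{FS} for vehicle strings, which allows nonlinear controllers communicating at finite speed. To our knowledge, the best achievable transient on a general digraph has not been determined.

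We improve the output feedback theorem of \cite{LH} in two ways. First, Theorem \ref{T1} keeps the spanning tree criterion while allowing heterogeneous and exponentially unstable followers, nonuniform delays, and delays on all messages. Second, and this is the main contribution, we determine the best possible transient. Suppose that the followers share a dominant mode, which is always so in the setting of \cite{LH}. Under the standard assumptions of Section \ref{S2}, the least worst-case peak of the $\ell^r$ norm of the nominal error, over all admissible laws, is then within constant factors of
\begin{equation}\label{peak}
\sup_{t\ge0}\ (1+t)^{\mu}e^{\alpha t}\kappa(t)^{1/r}.
\end{equation}
Here $(1+t)^\mu e^{\alpha t}$ is the growth of the uncontrolled error. The number $\kappa(t)$ is the largest ratio $|U|/|\cV_t(U)|$, where $U$ is a set of followers that the leader cannot reach in time $t$ and $\cV_t(U)$ is the set of nodes that can. The constants do not depend on $N$, the digraph, the communication delays or $r$. In return, our law is larger than that of \cite{LH}, and its off-line design uses the whole digraph.

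Section \ref{S2} states the problem, Section \ref{S3} constructs the law, and Section \ref{S4} proves both bounds. Section \ref{S5} evaluates them on three topologies, and Section \ref{S6} concludes.

{\bf Notation.} $|\cdot|$ is the Euclidean norm, the induced matrix norm, or the cardinality of a set. For $y=\col(y_1,\dots,y_N)$ and $1\le r\le\infty$, $|y|_r$ is the $\ell^r$ norm of $(|y_1|,\dots,|y_N|)$. An $N\times N$ matrix $R$ acts on such vectors as $R\otimes I$, with induced norm $|R|_r$. We set $0^{1/r}=0$, also for $r=\infty$. The minimal polynomial of $S$ is $m_S$. A transfer function written before a signal denotes convolution.

\section{Problem formulation and preliminaries}\label{S2}

Write $\bar A_i=A_i+\delta A_i$, $\bar B_i=B_i+\delta B_i$ and $\bar C_i=C_i+\delta C_i$. Let $w$ collect these perturbations, and let $|w|$ be the largest of their norms. The digraph, the delays, $S$ and the nominal models $(A_i,B_i,C_i)$ are known. As in \cite{GS}, the matrices $E_i$ and $F$ are arbitrary and unknown.

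\begin{Definition}\label{prob}
The cooperative robust output regulation problem asks for an admissible law with the following properties for all sufficiently small $|w|$.
\end{Definition}
\begin{Property}\label{P1}
For $v=0$, the closed-loop system is exponentially stable.
\end{Property}
\begin{Property}\label{P2}
For all $E_i$, $F$ and all initial conditions, $e(t)\to0$.
\end{Property}

To measure transients, let $b=\col(b_1,\dots,b_N)$ with $b_i=|x_i(0)|+(|E_i|+|F|)\,|v(0)|$. The \emph{worst-case error} of an admissible law started at rest is
\[
\Theta_r(t)=\sup\{\,|e(t)|_r\ :\ w=0,\ |b|_r\le1\,\}.
\]

A \emph{free error} of follower $i$ is a function $e_i$ obtained with $w=0$ and $u_i=0$ from some $x_i(0)$, $E_i$, $F$, $v(0)$. A \emph{mode} of follower $i$ is a nonzero function $e^{\lambda t}\pi(t)$, with $\pi$ a $\mathbb C^p$-valued polynomial, whose real and imaginary parts are free errors. Let $\alpha$ be the largest value of $\operatorname{Re}\lambda$ among the modes of all followers. Let $\mu$ be the largest degree of $\pi$ among the modes with $\operatorname{Re}\lambda=\alpha$. A mode attaining both values is \emph{dominant}.

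\begin{Assumption}\label{A1}
$S$ has no eigenvalue with negative real part.
\end{Assumption}
\begin{Assumption}\label{A2}
Every $(A_i,B_i)$ is stabilizable and every $(C_i,A_i)$ is detectable.
\end{Assumption}
\begin{Assumption}\label{A3}
$\operatorname{rank}\begin{pmatrix}A_i-\lambda I&B_i\\C_i&0\end{pmatrix}=n_i+p$ for every $i$ and every eigenvalue $\lambda$ of $S$.
\end{Assumption}
\begin{Assumption}\label{A4}
$\bar{\mathcal G}$ has a spanning tree rooted at the leader.
\end{Assumption}
\begin{Assumption}\label{A5}
Some dominant mode is a mode of every follower.
\end{Assumption}

\begin{Remark}
Assumption \ref{A5} is used only for the lower bound. It is automatic for identical nominal models, so the hypotheses of \cite[Theorem 4.2]{LH} imply Assumptions \ref{A1}--\ref{A3} and \ref{A5}. A zero communication delay, which \cite{LH} permits, can be made positive by waiting.
\end{Remark}

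Fix an integer $h\ge\max_ih_i$. Fix also $\beta>0$ such that Assumption \ref{A2} holds with $A_i+\beta I$ in place of $A_i$. Every small $\beta$ qualifies, and every $\beta$ does if the models are controllable and observable. A \emph{constant} is a positive number depending only on $S$, $h$, $\beta$ and the set of distinct nominal models. The letter $c$ denotes constants that may change from line to line.

Let $d(j,i)$ be the least total delay of a directed path from $j$ to $i$, with $d(i,i)=0$. For a nonempty set $U$ of followers put
\[
d(j,U)=\min_{i\in U}d(j,i),\qquad \cV_t(U)=\{j\in\{0,\dots,N\}: d(j,U)\le t\}.
\]
The digraph enters our bounds through its depth $D=\max_id(0,i)$ and the function
\begin{equation}\label{kappa}
\kappa(t)=\max\Big\{\frac{|U|}{|\cV_t(U)|}\ :\ 0\notin\cV_t(U)\Big\},
\end{equation}
where an empty maximum is $0$. Thus $\kappa(0)=1$, and $\kappa(t)=0$ exactly when $t\ge D$. Assumption \ref{A4} says that $D<\infty$. Finally, let
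\begin{equation}\label{Psi}
\Psi_r(t)=(1+t)^\mu e^{\alpha t}\kappa(t)^{1/r},\qquad
\Gamma_r(t)=\sup_{0\le s\le t}e^{\beta s}\Psi_r(s).
\end{equation}
The function $\Gamma_r$ is nondecreasing, at least $1$, and equal to $\Gamma_r(D)$ for $t\ge D$.

\section{A general framework}\label{S3}

Assumptions \ref{A1}--\ref{A3} hold throughout this section. The law consists of an internal model, a family of virtual regulated outputs, and a predictor that drives a delay-free local stabilizer.

We use the classical $p$-copy internal model \cite{FW,H}, placed at the plant input. Let $(G_2,G_1)$ be the block diagonal sum of $p$ copies of an observable single-output pair with characteristic polynomial $m_S$. With a matrix $M_i\in\mathbb R^{m_i\times p}$ and a new input $\bar u_i=\col(\bar u_{i1},\bar u_{i2})$, set
\begin{equation}\label{im}
\dot z_i=G_1z_i+\bar u_{i2},\qquad u_i(t)=(M_iG_2z_i+\bar u_{i1})(t-h+h_i).
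\end{equation}
Define
\[
\cA_i=\begin{pmatrix}A_i&B_iM_iG_2\\0&G_1\end{pmatrix},\qquad
\cB_i=\begin{pmatrix}B_i&0\\0&I\end{pmatrix},\qquad
\cC_i=\begin{pmatrix}C_i&0\end{pmatrix},
\]
and define $\bar\cA_i,\bar\cB_i,\bar\cC_i$ in the same way from the perturbed matrices. Followers with the same nominal model use the same $M_i$, and later the same gains.

\begin{Lemma}\label{L1}
There are matrices $M_i$ and a constant $w_0$ with the following properties.

(i) $(\cA_i+\beta I,\cB_i)$ is stabilizable and $(\cC_i,\cA_i+\beta I)$ is detectable.

(ii) For $|w|\le w_0$ there are $X_i,Z_i$ with $|X_i|+|Z_i|\le c(|E_i|+|F|)$ such that
\[
\chi_i(t)=\col\big(x_i(t+h)-X_iv(t+h),\ z_i(t)-Z_iv(t+h)\big),\qquad \hat e_i(t)=e_i(t+h)
\]
satisfy
\begin{equation}\label{aug}
\dot\chi_i=\bar\cA_i\chi_i+\bar\cB_i\bar u_i,\qquad \hat e_i=\bar\cC_i\chi_i
\end{equation}
for $t\ge0$. If $z_i$ and $\bar u_i$ vanish for $t\le0$, then \eqref{aug} holds for $t\ge-h$, and $|\chi_i(-h)|\le cb_i$.

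(iii) The free errors of follower $i$ are exactly the functions $\cC_ie^{\cA_it}\chi$. Each of them can be produced with $F=0$ and $v(0)=v^*$, where $v^*$ depends only on $S$.
\end{Lemma}

\begin{Proof}
Let $\lambda$ be an eigenvalue of $S$. By detectability, the first $n_i$ columns of the matrix in Assumption \ref{A3} are independent, so $p$ of the other columns complete them to a basis. Hence
\begin{equation}\label{det}
\det\begin{pmatrix}A_i-\lambda I&B_iM_i\\C_i&0\end{pmatrix}
\end{equation}
is a nonzero polynomial in the entries of $M_i$. Choose a real $M_i$ at which none of these finitely many polynomials vanishes.

(i) Stabilizability is immediate from the PBH test. Suppose that $\cA_i\col(x,z)=\lambda\col(x,z)$, $C_ix=0$ and $\operatorname{Re}\lambda\ge-\beta$. If $\lambda$ is not an eigenvalue of $S$, then $z=0$, and $x=0$ by the choice of $\beta$. Otherwise \eqref{det} gives $x=0$ and $G_2z=0$, so $z=0$ by observability.

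(ii) Consider the regulator equations
\[
X_iS=\bar A_iX_i+\bar B_iM_iY_i+E_i,\qquad \bar C_iX_i+F=0 .
\]
They form a square linear system in $(X_i,Y_i)$. For $w=0$, the nonvanishing of \eqref{det} on the spectrum of $S$ makes it solvable for all $E_i,F$ \cite[Theorem 1.9]{H}. It therefore has a uniformly bounded inverse for $|w|\le w_0$, if $w_0$ is small.

Let $\mathcal S$ be the space of $\mathbb R^p$-valued solutions of $m_S(d/dt)y=0$. The map $z\mapsto G_2e^{G_1t}z$ is a bijection onto $\mathcal S$. So there is a unique $Z_i$, linear in $Y_i$, with $G_2e^{G_1t}Z_i=Y_ie^{St}$. Setting $t=0$ gives $G_2Z_i=Y_i$, and differentiating gives $G_1Z_i=Z_iS$. Substitution yields \eqref{aug}.

(iii) Taking $w=0$, $z_i=0$ and $\bar u_i=0$ in (ii) shows that every free error has the stated form. Conversely, choose $v^*$ whose minimal annihilating polynomial under $S$ is $m_S$. Then $Ye^{St}v^*$ ranges over $\mathcal S$ as $Y$ varies. Given $\chi=\col(x,z)$, pick $Y$ with $Ye^{St}v^*=G_2e^{G_1t}z$, and take $x_i(0)=x$, $E_i=B_iM_iY$ and $F=0$.
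\end{Proof}

The virtual regulated output of \cite{SHH,LH} is a weighted difference between a follower's error and those of its neighbors. We use one such difference for each time scale, with weights chosen so that no follower is relied on too heavily. Passing from an expansion inequality to a flow is a standard use of the max-flow min-cut theorem \cite{FF}. Replacing routes by a Markov chain with the same marginals is a device from Markov decision theory \cite{DS}.

\begin{Lemma}\label{L2}
For each integer $l\ge1$ there is a matrix $R^l\in\mathbb R^{N\times N}$ with
\begin{equation}\label{Rbound}
|R^l|_r\le\kappa(l-1)^{1/r}\qquad\text{for all }1\le r\le\infty
\end{equation}
and the following property. Suppose that each follower $i$ holds a signal $\eta_i(t)\in\mathbb R^p$. Then, using finitely many additions, gains and pointwise delays consistent with \eqref{info}, follower $i$ can generate the $i$th blocks of
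\begin{equation}\label{virt}
\varepsilon^l(t)=(I-R^l)\,e(t-l),\qquad \bar\eta^l(t)=R^l\eta(t-l).
\end{equation}
These identities hold for $t\ge l$ under arbitrary initial conditions. From rest they hold for all $t$, with $e$ and $\eta$ taken as zero at negative times.
\end{Lemma}

\begin{Proof}
\emph{Step 1: a flow.} Let $\kappa=\kappa(l-1)$ and $W=\{i:d(0,i)>l-1\}$. Form a bipartite network as follows. A source is joined to each $i\in W$ with capacity $1$. Each $i\in W$ is joined to a copy of each $j\in\cV_{l-1}(\{i\})$ with infinite capacity. Each copy is joined to a sink with capacity $\kappa$.

A finite cut that leaves $U\subset W$ on the source side has capacity at least $|W|-|U|+\kappa|\cV_{l-1}(U)|$. By \eqref{kappa}, this is at least $|W|$. Hence each $i\in W$ can distribute a unit mass among the followers $j$ with $d(j,i)\le l-1$, in such a way that no follower receives more than $\kappa$ in total. Each follower outside $W$ assigns its unit mass to the leader.

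\emph{Step 2: a Markov chain.} Move the mass assigned by $i$ to $j$ backwards along a shortest path from $j$ to $i$. Give each edge the integer cost $k_{ij}=\lceil N\tau_{ij}\rceil\ge1$. A route has at most $N$ edges and delay at most $l-1$, so it costs at most $Nl$. Start every route with the budget $Nl$, and say that it visits the state $(i,k)$ if it is at node $i$ with remaining budget $k$.

For a follower $i$, consider all the mass that visits $(i,k)$. Let $p_i^k$ be the fraction that stops there, and $p_{ij}^k$ the fraction that moves on to $(j,k-k_{ij})$, where $j\in\cN_i$. For an unvisited state set $p_i^k=1$ and $p_{ij}^k=0$. These numbers define a Markov chain, absorbed at the leader. Let $Q^k_{ij}$ be the probability that the chain started at $(i,k)$ stops at the follower $j$, and put $R^l=Q^{Nl}$.

Start the chain with a unit mass at every $(i,Nl)$. By downward induction on $k$, it carries the same mass through each state as the routes do. Thus the column sums of $R^l$ are at most $\kappa$. Its entries are nonnegative and its row sums are at most $1$. For $r<\infty$, Jensen's inequality gives
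\[
|R^ly|_r^r\le\sum_{i,j}R^l_{ij}|y_j|^r\le\kappa|y|_r^r .
\]
For $r=\infty$, \eqref{Rbound} follows from the row sums and the fact that $R^l=0$ if $\kappa=0$.

\emph{Step 3: the recursion.} For $0\le k\le Nl$, follower $i$ computes and transmits
\begin{align*}
\sigma_i^k(t)&=\sum_{j\in\cN_i}p_{ij}^k\Big[(y_i-y_j)\big(t-\tfrac kN\big)+\sigma_j^{k-k_{ij}}\big(t-\tfrac{k_{ij}}N\big)\Big],\\
\gamma_i^k(t)&=p_i^k\,\eta_i\big(t-\tfrac kN\big)+\sum_{j\in\cN_i}p_{ij}^k\,\gamma_j^{k-k_{ij}}\big(t-\tfrac{k_{ij}}N\big),
\end{align*}
where $\sigma_0^k=\gamma_0^k=0$. Only terms with $k\ge k_{ij}\ge N\tau_{ij}$ occur, so \eqref{info} is respected.

The $i$th row of $Q^k$ is $p_i^k$ times the $i$th unit row plus $\sum_jp_{ij}^kQ_{j\cdot}^{k-k_{ij}}$, where $Q_{0\cdot}^k=0$. Also $y_i-y_j=e_i-e_j$, with $e_0=0$. Induction on $k$ therefore gives
\[
\sigma^k(t)=(I-Q^k)e(t-k/N),\qquad \gamma^k(t)=Q^k\eta(t-k/N).
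\]
This holds for $t\ge k/N$ in general, and for all $t$ from rest. Take $k=Nl$.
\end{Proof}

We now assume $D<\infty$ and build the predictor. Let $a(\lambda)$ be the monic least common multiple of the minimal polynomials of the $\cA_i$, and put
\[
f(\lambda)=\frac{a(\lambda)}{(\lambda+\beta+2)^{\deg a}},\qquad
\Phi_i(\lambda)=f(\lambda)\,\cC_i(\lambda I-\cA_i)^{-1}.
\]
Let $g(t)$ be the impulse response of the strictly proper function $1/f-1$.

By Lemma \ref{L1}(i) and (iii), a Jordan block of $\cA_i$ of size $k$ whose eigenvalue has nonnegative real part produces a mode of degree $k-1$. So $\alpha\ge0$, the roots of $a$ have real part at most $\alpha$, and those with real part $\alpha$ have multiplicity at most $\mu+1$. Consequently
\begin{equation}\label{gbound}
|g(t)|\le c(1+t)^\mu e^{\alpha t},\qquad t\ge0 .
\end{equation}

Set $T=\lceil D\rceil+1$ and $\theta=T+h$. By \eqref{Rbound}, $R^T=0$, so $\varepsilon^T(t)=\hat e(t-\theta)$. (The superscript $T$ is an index; no transposes occur in this paper.) Let $\rho$ be the product of $f$ and the Laplace transform of $g(\theta+\cdot)$. That transform is strictly proper with denominator $a$. Hence $\rho$, like $\Phi_i$, is strictly proper with poles only at $-\beta-2$. Splitting the Laplace integral of $g$ at $\theta$ gives
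\begin{equation}\label{dioph}
1=f(\lambda)+f(\lambda)\int_0^\theta g(s)e^{-\lambda s}ds+\rho(\lambda)e^{-\lambda\theta},
\end{equation}
which extends by analyticity to all $\lambda\ne-\beta-2$.

Choose $K_i$ and $L_i$ such that $\cA_i+\cB_iK_i+\beta I$ and $\cA_i-L_i\cC_i+\beta I$ are Hurwitz. For an integer $J\ge1$ and $0\le k<\theta J$, put
\[
s_k=k/J,\qquad g_k=g(s_k)/J,\qquad l_k=\max\{\lfloor s_k\rfloor-h,\,0\}.
\]
Let $R^0=I$ and $\bar\eta^0=\eta$. Our control law consists of \eqref{im}, the recursions for \eqref{virt} with $l=1,\dots,T$, and
\begin{equation}\label{law}
\begin{aligned}
\bar u_i&=K_i\xi_i,\qquad \dot\xi_i=(\cA_i+\cB_iK_i-L_i\cC_i)\xi_i+L_i\zeta_i,\\
\eta_i&=\Phi_i\cB_i\bar u_i,\qquad
\psi_i(t)=\sum_{k:\,l_k\ge1}g_k\,\varepsilon_i^{l_k}(t-s_k+\lfloor s_k\rfloor),\\
\zeta_i(t)&=\eta_i(t)+\sum_kg_k\,\bar\eta_i^{l_k}(t-s_k+l_k)+(f\psi_i)(t)+(\rho\,\varepsilon_i^T)(t).
\end{aligned}
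\end{equation}
The filters $\Phi_i\cB_i$, $f$ and $\rho$ are realized minimally. The law is admissible, linear and time-invariant, and it has finitely many integrators and pointwise delays.

\begin{Remark}
The signal $\zeta_i(t)$ estimates $e_i(t+h)$, as in the Smith predictor \cite{Sm}. Identity \eqref{dioph} is a continuous-time form of the one used in minimum variance prediction \cite{As}. Sorting information by its age is also familiar from decentralized control with delays \cite{LL}. Here the data of each age are combined through their own matrix $R^l$. The sums in \eqref{law} reach the input only through a strictly proper system, a known safeguard when distributed delays are discretized \cite{MM}.
\end{Remark}

\section{Main result}\label{S4}

From now on, matrices without the index $i$ are block diagonal. Define the operators
\begin{gather*}
(\cK y)(t)=\int_0^\theta g(s)y(t-s)\,ds,\qquad (\cK_Jy)(t)=\sum_kg_k\,y(t-s_k),\\
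(\cP y)(t)=\sum_kg_kR^{l_k}y(t-s_k).
\end{gather*}
By \eqref{virt}, $\psi=(\cK_J-\cP)\hat e$, and the last line of \eqref{law} reads
\begin{equation}\label{zeta}
\zeta=(I+\cP)\eta+f(\cK_J-\cP)\hat e+\rho\,\hat e(\cdot-\theta).
\end{equation}
Let $|w|\le w_0$. By Lemmas \ref{L1} and \ref{L2}, after a finite time $\chi$, $\xi$ and the filter states obey a retarded linear differential-difference equation that does not involve $v$. We call it the \emph{error system}. Two kinds of solutions will be needed.
\begin{itemize}
\item[(a)] The closed-loop solution with the law started at rest. We extend $\chi$ and $\hat e$ by zero before $-h$ and put $\chi^0=\chi(-h)$.
\item[(b)] A complex solution of the error system on the whole time axis that is proportional to $e^{\lambda_0t}$, with $\operatorname{Re}\lambda_0\ge-\beta$. We put $\chi^0=0$.
\end{itemize}
In both cases the output of each filter is the convolution of its input over the whole past. In case (b) this is because the filter poles lie at $-\beta-2$.

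\begin{Lemma}\label{L3}
Let $d_1=(\bar\cA-\cA)\chi+(\bar\cB-\cB)K\xi$ and $d_2=(\bar\cC-\cC)\chi$. Let $\phi$ be the impulse response of $\Phi$, taken as zero at negative times. Every solution of kind (a) or (b) satisfies
\begin{equation}\label{err}
\hat e-\zeta=(I+\cP)(\nu^0+\nu^1)+f(\cK-\cK_J)\hat e,
\end{equation}
where $\nu^0(t)=\phi(t+h)\chi^0$ and $\nu^1=\Phi d_1+fd_2$.
\end{Lemma}

\begin{Proof}
By \eqref{dioph}, $\hat e=f\hat e+f\cK\hat e+\rho\,\hat e(\cdot-\theta)$. Subtract \eqref{zeta}. The scalar filter $f$ is the same for all followers and so commutes with $\cP$. This gives
\[
\hat e-\zeta=(I+\cP)(f\hat e-\eta)+f(\cK-\cK_J)\hat e .
\]
In the sense of distributions, $(d/dt-\cA)\chi=\cB\bar u+d_1+\chi^0\delta_{-h}$, where $\delta_{-h}$ is the unit impulse at $-h$. Apply $\Phi$ and use $\Phi(\lambda)(\lambda I-\cA)=f(\lambda)\cC$. We obtain $f\cC\chi=\eta+\Phi d_1+\nu^0$. Since $\hat e=\cC\chi+d_2$, it follows that $f\hat e-\eta=\nu^0+\nu^1$.
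\end{Proof}

\begin{Theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, the problem of Definition \ref{prob} is solvable if and only if Assumption \ref{A4} holds. In that case it is solved by the law \eqref{im}, \eqref{virt}, \eqref{law} for every sufficiently large $J$.

Moreover, there are constants $c_1,c_2$ such that this law has the following property for every $r\in[1,\infty]$. If
\begin{equation}\label{radius}
|w|\le\frac{c_1}{(1+D)\,\Gamma_r(D)},
\end{equation}
then Properties \ref{P1} and \ref{P2} hold with decay rate $\beta$, and the law started at rest gives
\begin{equation}\label{upper}
|e(t)|_r\le c_2\,|b|_r\sup_{0\le s\le t}e^{-\beta(t-s)}\Psi_r(s),\qquad t\ge0 .
\end{equation}
\end{Theorem}

\begin{Proof}
(If Part:) Take $c_1\le w_0$, so that \eqref{radius} implies $|w|\le w_0$. Consider a solution of kind (a) or (b), and let $x_c$ have the blocks $\col(\chi_i,\xi_i)$. Put
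\[
\|y\|_t=\sup_{s\le t}e^{\beta s}|y(s)|_r,\qquad t\ge-h .
\]
This is finite for all the signals below. A block diagonal causal convolution with kernels $k_i$ has gain at most $\int_0^\infty e^{\beta s}\max_i|k_i(s)|\,ds$ in this norm, whatever $N$ and $r$ are.

\emph{Step 1: the local loops.} Since $\zeta=\cC\chi+d_2-(\hat e-\zeta)$,
\[
\dot x_{ci}=\begin{pmatrix}\cA_i&\cB_iK_i\\L_i\cC_i&\cA_i+\cB_iK_i-L_i\cC_i\end{pmatrix}x_{ci}
+\begin{pmatrix}d_{1i}\\L_id_{2i}-L_i(\hat e_i-\zeta_i)\end{pmatrix}.
\]
The eigenvalues of this matrix are those of $\cA_i+\cB_iK_i$ and $\cA_i-L_i\cC_i$, so their real parts are less than $-\beta$. Use variation of constants, from $-h$ in case (a) and from $-\infty$ in case (b). This gives
\begin{equation}\label{e1}
\|x_c\|_t\le c\big(|\chi^0|_r+|w|\,\|x_c\|_t+\|\hat e-\zeta\|_t\big).
\end{equation}

\emph{Step 2: the coefficients of $\cP$.} Put $s_k'=\max\{l_k-1,0\}$. Then $s_k-h-2\le s_k'\le s_k$. By \eqref{Rbound} and $\kappa(0)=1$, we have $|R^{l_k}|_r\le\kappa(s_k')^{1/r}$. Together with \eqref{gbound}, this yields
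\begin{equation}\label{e2}
e^{\beta s_k}|g_k|\,|R^{l_k}|_r\le\frac cJ\,e^{\beta s_k'}\Psi_r(s_k')\le\frac cJ\,\Gamma_r(s_k).
\end{equation}

\emph{Step 3: the initial state.} The poles of $\Phi$ lie at $-\beta-2$. Hence $e^{\beta s}|\nu^0(s)|_r\le ce^{-(s+h)}|\chi^0|_r$ for $s\ge-h$, and $\nu^0$ vanishes earlier. By \eqref{e2},
\[
e^{\beta s}|(\cP\nu^0)(s)|_r\le\frac cJ\sum_{s_k\le s+h}\Gamma_r(s_k)\,e^{-(s+h-s_k)}|\chi^0|_r .
\]
Since $J^{-1}\sum_{k\ge0}e^{-k/J}\le2$ and $\Gamma_r\ge1$ is nondecreasing,
\begin{equation}\label{e3}
\|(I+\cP)\nu^0\|_t\le c\,\Gamma_r(t+h)\,|\chi^0|_r .
\end{equation}

\emph{Step 4: the uncertainty.} Summing \eqref{e2} over its $\theta J$ indices bounds the gain of $I+\cP$ by $c(1+D)\Gamma_r(D)$. Also $\|\nu^1\|_t\le c|w|\,\|x_c\|_t$. Therefore
\begin{equation}\label{e4}
\|(I+\cP)\nu^1\|_t\le c(1+D)\Gamma_r(D)\,|w|\,\|x_c\|_t .
\end{equation}

\emph{Step 5: the quadrature.} A Riemann sum with step $1/J$ differs from the integral by at most $1/J$ times the total variation of the integrand. By \eqref{aug}, the derivative of $\hat e$ is bounded in norm by $c|x_c|_r$. The only exception is one jump in case (a), of size at most $c|x_c(-h)|_r$. So the variation of $s\mapsto g(s)\hat e(t-s)$ on $[0,\theta]$ is at most $c_T\sup_{[t-\theta,t]}|x_c|_r$. Here $c_T$ denotes numbers that may also depend on $T$, but not on $J$, $r$ or $w$. Thus
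\begin{equation}\label{e5}
\|f(\cK-\cK_J)\hat e\|_t\le\frac{c_T}J\,\|x_c\|_t .
\end{equation}

\emph{Step 6: conclusion.} Insert \eqref{err} and \eqref{e3}--\eqref{e5} into \eqref{e1}:
\[
\|x_c\|_t\le c\,\Gamma_r(t+h)|\chi^0|_r+\Big(c(1+D)\Gamma_r(D)|w|+\frac{c_T}J\Big)\|x_c\|_t .
\]
With the values of $c$ and $c_T$ in this line, take $J\ge4c_T$ and $c_1\le1/(4c)$. Then \eqref{radius} implies
\begin{equation}\label{e6}
\|x_c\|_t\le2c\,\Gamma_r(t+h)\,|\chi^0|_r .
\end{equation}
In case (a), we have $e(t)=\bar\cC\chi(t-h)$ and $|\chi^0|_r\le c|b|_r$. So \eqref{e6} at time $t-h$ gives \eqref{upper}.

In case (b), \eqref{e6} gives $x_c=0$. The inputs $\bar u$, $\psi$ and $\varepsilon^T$ of the filters then vanish, and so do their states, because $\lambda_0\ne-\beta-2$. The error system thus has no characteristic root with real part at least $-\beta$. A retarded linear equation with this property is exponentially stable with rate $\beta$ \cite{HV}. Every closed-loop solution obeys the error system after a fixed finite time, whatever $E_i$, $F$ and the initial conditions are. Properties \ref{P1} and \ref{P2} follow.

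(Only if Part:) Suppose that the set $U$ of followers not reachable from the leader is nonempty. All neighbors of its members lie in $U$. Under any admissible law, the outputs $y_i$ with $i\in U$ are therefore independent of $F$. By Assumption \ref{A1}, there are $v(0)$ and $F$ such that $Fv(t)\not\to0$. The error $e_i=y_i+Fv$ cannot tend to zero both for this $F$ and for $F=0$.
\end{Proof}

We turn to the lower bound. It uses an indistinguishability argument of the kind standard in distributed computing \cite{Li}; see \cite{FS} for a related use of finite propagation speed in control.

\begin{Theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A5}, there is a constant $c_3$ such that every admissible law satisfies
\[
\Theta_r(t)\ge c_3\Psi_r(t)\qquad\text{for all } t\ge0 \text{ and } 1\le r\le\infty .
\]
\end{Theorem}

\begin{Proof}
Let $e^{\lambda s}\pi(s)$ be a common dominant mode. By Lemma \ref{L1}(iii), the free errors common to all followers form a linear space closed under differentiation. Applying $(d/ds-\lambda)^\mu$ shows that $e^{\lambda s}\pi_\mu$ is also a common mode, where $\pi_\mu\ne0$ is the leading coefficient of $\pi$. Moreover, $\max\{|\pi(s)|,|\pi_\mu|\}\ge c(1+s)^\mu$ for $s\ge0$.

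Fix $t$ with $\kappa(t)>0$, since otherwise there is nothing to prove. One of the four real and imaginary parts of these two modes, say $\bar y$, satisfies
\[
|\bar y(t)|\ge c(1+t)^\mu e^{\alpha t}.
\]
By Lemma \ref{L1}(iii), follower $j$ produces the output $\bar y$ from zero input and some data $x_j^*$, $E_j^*$, $v^*$. There are only four signals and finitely many models, so $|x_j^*|+|E_j^*||v^*|\le c_4$ for a constant $c_4$.

Let $U$ attain the maximum in \eqref{kappa}. Put $V=\cV_t(U)$, so that $0\notin V$, and $\epsilon=1/(c_4|V|^{1/r})$. We compare two experiments, labelled $+$ and $-$. In both, $w=0$, $F=0$ and $v(0)=v^*$. We take
\[
(x_j(0),E_j)=\pm\epsilon\,(x_j^*,E_j^*)\quad(j\in V),\qquad (x_j(0),E_j)=0\quad(j\notin V).
\]
Both experiments have $|b|_r\le1$. If $j\in V$ and $u_j$ is the same in both up to time $s$, then linearity of the plant gives
\begin{equation}\label{diff}
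y_j^+(s)-y_j^-(s)=2\epsilon\,\bar y(s).
\end{equation}

We claim that $u_j(s)$ and $\omega_j(s)$ are the same in both experiments whenever $j\in V$ and $s\le t-d(j,U)$. Let $\tau>0$ be a lower bound for the communication delays. We prove the claim for $s<k\tau$ by induction on $k$. It holds for $k=0$ because the law starts at rest.

Let $s<(k+1)\tau$ and $s\le t-d(j,U)$. Any datum in \eqref{info} available to $j$ at time $s$ concerns some $i\in\cN_j$ and some time $s'$ with $0\le s'\le s-\tau_{ji}$. Then $s'<k\tau$ and
\[
d(i,U)\le\tau_{ji}+d(j,U)\le t-s' .
\]
In particular $i\in V$, so $i$ is a follower. By the induction hypothesis, $\omega_i(s')$ is the same in both experiments, and \eqref{diff} holds at time $s'$ for both $i$ and $j$. Hence $y_j(s')-y_i(s')$ is the same as well. Follower $j$ thus has identical data in the two experiments, which proves the claim.

For $j\in U$ we may therefore use \eqref{diff} at time $t$. It gives $|e^+(t)-e^-(t)|_r\ge2\epsilon|U|^{1/r}|\bar y(t)|$. So in one of the two experiments
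\[
|e(t)|_r\ge c_4^{-1}\kappa(t)^{1/r}|\bar y(t)|\ge c_3\Psi_r(t).
\]
\end{Proof}

\begin{Corollary}\label{C1}
Let Assumptions \ref{A1}--\ref{A5} hold. Let $\Theta_r^*$ be the worst-case error of the law of Theorem \ref{T1}, and $\Theta_r$ that of any admissible law. For all $t\ge0$ and $1\le r\le\infty$,
\[
\Theta_r^*(t)\le\frac{c_2}{c_3}\sup_{0\le s\le t}e^{-\beta(t-s)}\Theta_r(s).
\]
Moreover, for every $\beta'\in[0,\beta]$,
\[
c_3\sup_{t\ge0}e^{\beta't}\Psi_r(t)\le\inf\,\sup_{t\ge0}e^{\beta't}\Theta_r(t)
\le\sup_{t\ge0}e^{\beta't}\Theta_r^*(t)\le c_2\sup_{t\ge0}e^{\beta't}\Psi_r(t),
\]
where the infimum is over all admissible laws.
\end{Corollary}

\begin{Proof}
Combine Theorem \ref{T2} with \eqref{upper} for $w=0$, and use $e^{\beta't}e^{-\beta(t-s)}\le e^{\beta's}$ for $s\le t$.
\end{Proof}

The case $\beta'=0$ is the statement about \eqref{peak} in the introduction. The law depends on neither $r$ nor $\beta'$.

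\begin{Remark}\label{R1}
If only solvability is wanted, one may take $R^l=I$ for $l<T$. This amounts to relaying relative outputs along a spanning tree and using a classical predictor. The followers are then uncontrolled up to time $D$, and the peak error is at least of order $(1+D)^\mu e^{\alpha D}$ on every digraph. The matrices of Lemma \ref{L2} supply the factor $\kappa(t)^{1/r}$. Under Assumption \ref{A5}, Theorem \ref{T2} shows that no admissible law improves on it by more than a constant factor.
\end{Remark}

\begin{Remark}
For a fixed set of nominal models, the number of integrators per follower is bounded independently of the network. A message has at most $2pT(NT+1)$ real components, and the value of $J$ given by the proof can be exponential in $D$. We do not claim that these sizes, or the radius \eqref{radius}, are optimal.
\end{Remark}

\section{Example}\label{S5}

Let all followers have the nominal model
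\[
A=\begin{pmatrix}0&1\\0&\alpha\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad C=\begin{pmatrix}1&0\end{pmatrix},
\qquad\text{with}\quad S=\begin{pmatrix}0&1\\0&0\end{pmatrix}
\]
and $\alpha\ge0$. Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold, and $a(\lambda)=\lambda^3(\lambda-\alpha)$. For $\alpha=0$ this is the nominal model in the example of \cite{LH}, and $\mu=3$. For $\alpha>0$, which \cite{LH} excludes, $\mu=0$.

Let every edge have delay $\tau$. We compare three digraphs of depth $n\tau$. Write $k=\lfloor t/\tau\rfloor$ and let $k<n$.

\medskip
\noindent{\bf (1) Chain.} The digraph is $0\to1\to\dots\to n$. A set $U$ in \eqref{kappa} lies in $\{k+1,\dots,n\}$ and has $|\cV_t(U)|\ge|U|+k$, with equality for the whole set. So $\kappa(t)=1-k/n$.

\medskip
\noindent{\bf (2) Diverging tree.} The followers form a complete binary tree with $n$ levels. Its root listens to the leader, and every other follower listens to its parent. Taking for $U$ the set of leaves shows that $1/2\le\kappa(t)\le1$.

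\medskip
\noindent{\bf (3) Converging tree.} In the same tree, the leaves listen to the leader, and every other follower listens to its two children. Each member of a set $U$ in \eqref{kappa} has $2^k$ descendants in the $k$th generation. These sets of descendants are disjoint, so $\kappa(t)\le2^{-k}$. Taking for $U$ the root alone gives $\kappa(t)\ge2^{-k-1}$.

\medskip
Corollary \ref{C1} now gives the optimal peak error, up to factors independent of $n$ and $r$:
\[
\begin{array}{l|ccc}
&\text{chain}&\text{diverging tree}&\text{converging tree}\\\hline
\alpha=0&n^3&n^3&\min\{n,r\}^3\\
\alpha>0&n^{-1/r}e^{\alpha\tau n}&e^{\alpha\tau n}&\max\{1,\,2^{-n/r}e^{\alpha\tau n}\}
\end{array}
\]
Take the converging tree with $r=2$ and $0<2\alpha\tau\le\ln2$. Our law keeps the peak error bounded as $n$ grows, whereas the tree relay of Remark \ref{R1} has a peak error of order at least $e^{\alpha\tau n}$.

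If the incoming weights of each follower sum to one, the grounded Laplacian $H$ of each of the three digraphs is triangular with unit diagonal. The eigenvalues of $H$, on which the design of \cite{LH} is based, therefore do not distinguish these cases.

\section{Conclusion}\label{S6}

Under the standard assumptions on each follower, a spanning tree suffices for cooperative robust output regulation from relative outputs with arbitrary known constant delays, even for heterogeneous and exponentially unstable followers. When the followers share a dominant mode, the best worst-case peak error on each digraph is given up to constant factors by \eqref{peak}, and one linear time-invariant law attains it in all $\ell^r$ norms. We have not determined the optimal transient without a common dominant mode, nor the smallest messages that attain the bound.

\begin{thebibliography}{99}
\small
\bibitem{LH} M. Lu and J. Huang, Internal model approach to cooperative robust output regulation for linear uncertain time-delay multi-agent systems, arXiv preprint, August 2015 (numbering refers to this version); \emph{Int. J. Robust Nonlinear Control}, 28:2528--2542, 2018.
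\bibitem{SHH} Y. Su, Y. Hong and J. Huang, A general result on the robust cooperative output regulation for linear uncertain multi-agent systems, \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem{YH} Y. Yan and J. Huang, Cooperative robust output regulation problem for discrete-time linear time-delay multi-agent systems, arXiv:1703.10771.
\bibitem{AT} A. Abdessameud and A. Tayebi, Cooperative output regulation of linear multi-agent systems with communication constraints, arXiv:1610.01461.
\bibitem{JCC} W. Jiang, Y. Chen and T. Charalambous, Consensus of general linear multi-agent systems with heterogeneous input and communication delays, \emph{IEEE Control Systems Letters}, 5, 2021.
\bibitem{FDZ} Q. Fang, M. Diagne and Y. Zhu, When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays, arXiv:2512.24735.
\bibitem{GS} K. M. G\"ul and S. B. Sars{\i}lmaz, Robust cooperative output regulation of discrete-time heterogeneous multi-agent systems, arXiv:2603.07783.
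\bibitem{QQC} T. Qi, L. Qiu and J. Chen, MAS consensus and delay limits under delayed output feedback, \emph{IEEE Trans. Automat. Control}, 62:4660--4666, 2017.
\bibitem{QLC} T. Qi, R. Lu and J. Chen, Consensus of continuous-time multiagent systems via delayed output feedback: delay versus connectivity, \emph{IEEE Trans. Automat. Control}, 66:1329--1336, 2021.
\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra and S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, arXiv:1112.4011.
\bibitem{TBS} E. Tegling, B. Bamieh and H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708.
\bibitem{FS} A. Farnam and A. Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858.
\bibitem{FW} B. A. Francis and W. M. Wonham, The internal model principle of control theory, \emph{Automatica}, 12:457--465, 1976.
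\bibitem{H} J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}, SIAM, 2004.
\bibitem{FF} L. R. Ford and D. R. Fulkerson, \emph{Flows in Networks}, Princeton University Press, 1962.
\bibitem{DS} C. Derman and R. E. Strauch, A note on memoryless rules for controlling sequential control processes, \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{Sm} O. J. M. Smith, Closer control of loops with dead time, \emph{Chem. Eng. Progress}, 53, 1957.
\bibitem{As} K. J. {\AA}str\"om, \emph{Introduction to Stochastic Control Theory}, Academic Press, 1970.
\bibitem{LL} A. Lamperski and L. Lessard, Optimal decentralized state-feedback control with sparsity and delays, \emph{Automatica}, 58, 2015.
\bibitem{MM} S. Mondi\'e and W. Michiels, Finite spectrum assignment of unstable time-delay systems with a safe implementation, \emph{IEEE Trans. Automat. Control}, 48, 2003.
\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.
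\bibitem{Li} N. Linial, Locality in distributed graph algorithms, \emph{SIAM J. Comput.}, 21, 1992.
\end{thebibliography}

\end{document}
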